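\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vd}{v_{\rm d}}\newcommand{\vp}{v_{\rm p}}

\title{\bfseries Optimal Verification Policies and the\\ Sharp Cost of Escaping Wrong Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-reinforcing register of $N$ binary slots can be steered away from a wrong consensus by checks at random addresses. For a single pulse of checks and a fixed failure probability $\delta$, Gupta determined the required budget to within $o(\sqrt N)$. We reduce this error to $O(N^{-1/2})$ before rounding, allow $\delta$ to vanish with $N$, and optimize over all adaptive policies. For a class of responses containing every odd majority rule, we find an exactly optimal policy at every finite $N$: check whenever the error count is at least a threshold that does not depend on the remaining budget. Our main result gives the optimal budget as the ceiling of an explicit expression, with an error tending to zero whenever $\log(1/\delta)=o(N^2)$. For general bistable responses the same formula holds for $\delta\ge e^{-cN}$. In that range no policy saves more than one check over the pulse, apart from a degenerate case in which we show that the pulse can lose. At smaller risks the two separate. For majority-of-three and $\delta=e^{-rN}$ with $r>\frac32\log\frac43$, a pulse needs order $N^2$ checks and the optimal policy needs order $N$. The expansion at fixed risk reproduces all five previously published exact budgets, from $N=16$ to $N=4096$.
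\end{abstract}

\section{Introduction}
A population that copies its own majority amplifies whichever value is ahead. A limited supply of authoritative checks can reverse a wrong majority, but later fluctuations may undo the repair. An operator must therefore decide how many checks to provide and whether to hold some of them in reserve.

Gupta~\cite{gupta} studied the first decision when all checks are spent in one initial pulse. Let $x_0$ be the initial wrong fraction and $b<x_0$ the basin boundary. The main theorem of that paper states that, for fixed $\delta$, the smallest pulse with wrong-consensus probability at most $\delta$ has size
\begin{equation}
 K_\delta=N\tau+\sigma z\sqrt N+o(\sqrt N),\qquad \tau=\log(x_0/b),\quad z=\Phi^{-1}(1-\delta),
 \label{eq:old}
\end{equation}
with an explicit $\sigma$. The theorem has no error rate and does not cover risks that decrease with $N$. The paper also leaves aside whether another policy could use fewer checks.

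Our main contribution is one budget law that addresses all three points. Let $K^*_\delta$ be the smallest budget with which some adaptive policy achieves risk $\delta$. For majority rules, and more generally under a single-peak condition on the response,
\begin{equation}
 K^*_\delta=\Big\lceil Nt_\delta+\beta(t_\delta)+O\big(N^{-1/2}+z^2N^{-2}\big)\Big\rceil
 \label{eq:headline}
\end{equation}
uniformly over all $\delta>0$ bounded away from one. Here $t_\delta$ solves $S(t)=z^2/(2N)$, and the functions $S$ and $\beta$ are explicit and do not depend on $N$. At fixed risk this becomes
\begin{equation}
 K^*_\delta=\Big\lceil N\tau+\sigma z\sqrt N+\frac{\gamma}{6\sigma^2}(z^2-1)+\mu-\frac12+O(N^{-1/2})\Big\rceil .
 \label{eq:three}
\end{equation}
The pulse budget $K_\delta$ satisfies~\eqref{eq:three} under exactly the hypotheses of~\cite{gupta}.

The proof of~\eqref{eq:headline} rests on an exact solution of the control problem. For majority-of-three, the optimal policy drives the wrong fraction down to about $1/4$, and afterwards spends a check only when the fraction returns to that level. Each reserved check multiplies the risk by about $8/9$. A check at the end of a very long pulse multiplies it only by about $1-1/N$.

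\section{Related work and contribution boundary}
The model, the pulse budget and the law~\eqref{eq:old} are due to Gupta~\cite{gupta}. That paper also proves that maximal control minimizes fuel in the deterministic limit. We know of no sharper result for this budget. For consensus dynamics without intervention, Cruise and Ganesh~\cite{cruise} obtained wrong-consensus exponents from the birth--death scale function, and Becker and Panagiotou~\cite{becker} proved limit laws for synchronous protocols. Itkin~\cite{itkin} considers a different budget problem, the placement of permanent correctors on a graph.

The closest control antecedents are finite-fuel problems for diffusions. Sudderth and Weerasinghe~\cite{sudderth} maximize the probability of reaching a goal by combining gradual and immediate use of fuel. Jacka~\cite{jacka} shows, under conditions on the coefficients, that a ruin probability is minimized by jumping to a fixed level and reflecting there until the fuel is gone. Our optimal policy has that form, and the form is not a new idea. Those theorems concern a diffusion displaced in proportion to the fuel spent. Here the state is discrete and a check succeeds with a state-dependent probability, so we give a separate proof. It uses the classical link between optimal stopping and convexity~\cite{dynkin}.

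The asymptotic tools are also classical. The time a pulse needs to reach a given level is a coupon-collector waiting time~\cite{baum,posfai}. We use exponential tilting~\cite{daniels} and a local Edgeworth expansion~\cite{petrov}. Our tail approximation has the Lugannani--Rice form~\cite{lugannani}, the term $\beta$ is analogous to Barndorff-Nielsen's correction of the signed root~\cite{bn}, and~\eqref{eq:three} is an expansion of Cornish--Fisher type. Our waiting times have a random number of nonidentical summands, and we prove the estimates that we need. The contributions are the exact optimal policy for this register, the uniform law~\eqref{eq:headline}, and the comparison between the pulse and the optimum.

\section{An adaptive verification model}
\label{sec:model}
The state $I_n\in\{0,\dots,N\}$ counts the wrong slots. Each step overwrites a uniformly chosen slot. An ordinary update writes a wrong value with probability $g(I_n/N)$, and a check writes the correct value. With $\Delta f(j)=f(j+1)-f(j)$, the two kernels are
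\begin{equation}
 Qf(i)=f(i)+A_i\Delta f(i)-D_i\Delta f(i-1),\qquad Pf(i)=f(i)-\frac iN\Delta f(i-1),
\end{equation}
where $A_i=(1-i/N)g(i/N)$ and $D_i=(i/N)[1-g(i/N)]$. Throughout we keep the assumptions of~\cite{gupta}:
\begin{equation}
\begin{gathered}
 g\in C^3([0,1]),\quad g(0)=0,\quad g(1)=1,\quad 0<g<1\text{ on }(0,1),\\
 g(x)<x\text{ on }(0,b),\quad g(x)>x\text{ on }(b,1),\quad \lambda=g'(b)-1>0.
\end{gathered}
\label{eq:assume}
\end{equation}
The initial state is $i_0$. We set $x_0=i_0/N$ exactly, since rounding the initial state affects the budget at our precision. For $x_0>b$ write
\[
 \tau=\log\frac{x_0}b,\qquad \vp=b\Big(1-\frac b{x_0}\Big)-b^2\tau,\qquad \vd=\frac{b(1-b)}\lambda,\qquad \sigma^2=\frac{\vp+\vd}{b^2}.
\]

A \emph{policy with budget $K$} chooses between $P$ and $Q$ at each step and chooses $P$ at most $K$ times. It may use the entire history and independent randomness. The target slot is drawn after the choice. There are finitely many checks, so $I_n$ almost surely settles at $0$ or $N$. The \emph{risk} is the probability of settling at $N$.

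Let $h(i)$ be the risk from state $i$ with no checks. The pulse has risk $R(K)=P^Kh(i_0)$. Let $V(K)\le R(K)$ be the infimum of the risk over all policies with budget $K$. Both are nonincreasing in $K$, and we define
\[
 K_\delta=\min\{K:R(K)\le\delta\},\qquad K^*_\delta=\min\{K:V(K)\le\delta\}.
\]

\subsection{Single-peaked responses}
The response enters our calculations through
\begin{equation}
 \psi(x)=\frac{x-g(x)}{1-g(x)},\qquad 0\le x<1.
\end{equation}
This function is positive on $(0,b)$ and negative on $(b,1)$. It satisfies $\psi(0)=0$, $\psi(x)<x$ on $(0,1)$, and $\psi'(b)=-b/\vd$. We call $g$ \emph{single-peaked} if, for some $x_*\in(0,b)$,
\begin{equation}
 \psi'>0\text{ on }(0,x_*),\qquad \psi'<0\text{ on }(x_*,1),\qquad \psi''(x_*)<0.
 \label{eq:peak}
\end{equation}
In that case put $\nu_*=\psi(x_*)$ and $\theta_*=-\log(1-\nu_*)$.

Every S-shaped response is single-peaked. Suppose $g''>0$ on $(0,x_c)$ and $g''<0$ on $(x_c,1)$. The function $(1-g)^2\psi'=1-g-(1-x)g'$ has derivative $-(1-x)g''$ and vanishes at $1$. It is therefore strictly decreasing on $(0,x_c)$ and negative on $[x_c,1)$. It is positive somewhere, because $\psi(0)=0$ and $\psi>0$ on $(0,b)$. Hence it has one simple zero in $(0,1)$.

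This covers the majority of $2k+1\ge3$ reports, where $g'$ is proportional to $x^k(1-x)^k$. It also covers every three-report response satisfying~\eqref{eq:assume}, since such a response is a cubic $x+cx(1-x)(x-b)$ with $c>0$. For these, $\psi=1-1/[1+cx(b-x)]$ and $x_*=b/2$. Majority-of-three has $x_*=1/4$ and $\nu_*=1/9$.

\section{Exact finite-population optimal policies}
\label{sec:exact}
Put $p_j=\Delta h(j)$ for $0\le j<N$. The equation $Qh=h$ reads $A_jp_j=D_jp_{j-1}$, or
\begin{equation}
 \frac jN\,p_{j-1}=\Big(\frac jN-\psi(j/N)\Big)p_j,\qquad 1\le j<N.
 \label{eq:ratio}
\end{equation}
The $p_j$ are positive and sum to one. Let $J$ have this law, so that $h(i)=\Prob(J<i)$.

During a pulse, the number of checks spent in state $i$ is a geometric variable $G_i$ on $\{1,2,\dots\}$ with success probability $i/N$. Take the $G_i$ and $J$ independent. Set $T_j=\sum_{i=j+1}^{i_0}G_i$, with $T_j=0$ for $j\ge i_0$. The state exceeds $j$ after $K$ checks exactly when $T_j>K$. Hence
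\begin{equation}
 R(K)=\Prob(T>K),\qquad T=T_J.
 \label{eq:T}
\end{equation}
The pulse budget is thus a quantile of $T$. The optimal budget has a similar description, and the following lemma supplies its lower bound.

\begin{lemma}[Lower bound for every policy]
\label{lem:verify}
Let $\epsilon\ge0$. Suppose functions $U_0,\dots,U_K$ on $\{0,\dots,N\}$ satisfy $U_k\le QU_k$ for all $k$, $U_0\le h+\epsilon$, and $U_k\le PU_{k-1}+\epsilon$ for $k\ge1$. Then $V(K)\ge U_K(i_0)-(K+1)\epsilon$.
\end{lemma}
\begin{proof}
Subtracting $(k+1)\epsilon$ from $U_k$ reduces the claim to $\epsilon=0$. Then $U_k\le P^kh\le h$. Let $k_n$ be the remaining budget under any policy. The process $U_{k_n}(I_n)$ is a bounded submartingale, so $U_K(i_0)\le\E h(I_n)$. The right side converges to the risk.
\end{proof}

The fraction of the risk removed by a single check in state $i$ is
\begin{equation}
 M_i=1-\frac{Ph(i)}{h(i)}=\frac{i\,p_{i-1}}{N\,h(i)},\qquad 1\le i\le N.
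\end{equation}
Let $m$ be the largest maximizer of $M_i$. Put $\nu_N=M_m$ and $\rho=1-\nu_N$.

\begin{theorem}[Optimal threshold policy]
\label{thm:policy}
Let $g$ be single-peaked. For every $N\ge2$, every budget $K$ and every initial state, it is optimal to check exactly when $I_n\ge m$ and a check remains. For $i_0\le m$, $V(K)=\rho^Kh(i_0)$. For $i_0\ge m$,
\begin{equation}
 V(K)=\Prob(T^*>K),\qquad
 T^*=\begin{cases}T_J,&J\ge m,\\ T_m+\Gamma,&J<m,\end{cases}
 \label{eq:Tstar}
\end{equation}
where $\Gamma$ is an independent geometric variable with success probability $\nu_N$.
\end{theorem}

\begin{proof}
Write $\psi_j=\psi(j/N)+1/N$. By~\eqref{eq:ratio}, $\frac{j+1}Np_j-\frac jNp_{j-1}=\psi_jp_j$, and this also holds at $j=0$ with the second term absent. Summation gives
\begin{equation}
 M_i=\E[\psi_J\mid J<i].
 \label{eq:average}
\end{equation}
The choice of $m$ therefore implies $\psi_{m-1}\ge\nu_N$ and, if $m<N$, $\psi_m<\nu_N$. So $m/N$ lies beyond the peak of $\psi$, and $\psi_j$ is nonincreasing for $j\ge m$.

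Let $W_k(i)$ be the risk of the threshold policy with $k$ checks from state $i$. Then $W_0=h$. For $k\ge1$,
\[
 W_k(i)=PW_{k-1}(i)\quad(i\ge m),\qquad W_k(i)=\frac{h(i)}{h(m)}W_k(m)\quad(i<m),
\]
because $h(i)/h(m)$ is the probability of reaching $m$ before $0$. By induction, $W_k=\rho^kh$ on $\{0,\dots,m\}$. For $1\le i<m$ it follows that $PW_{k-1}(i)=\rho^{k-1}(1-M_i)h(i)\ge W_k(i)$. Thus $W_k\le PW_{k-1}$ everywhere.

It remains to show $W_k\le QW_k$. Define the slope $f^\sharp(j)=\Delta f(j)/p_j$. At interior states $Qf(i)-f(i)=A_ip_i[f^\sharp(i)-f^\sharp(i-1)]$, and $Qf=f$ at the endpoints. It therefore suffices to prove that $W_k^\sharp$ is nonnegative and nondecreasing. Differencing $Pf$ and using~\eqref{eq:ratio} gives, for $1\le j<N$,
\begin{equation}
 (Pf)^\sharp(j)=\Big(1-\frac{j+1}N\Big)f^\sharp(j)+\Big(\frac jN-\psi(j/N)\Big)f^\sharp(j-1).
 \label{eq:slope}
\end{equation}
The two coefficients are nonnegative and sum to $1-\psi_j$. If $f^\sharp$ is nondecreasing, then
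\begin{equation}
 (1-\psi_j)f^\sharp(j-1)\le(Pf)^\sharp(j)\le(1-\psi_j)f^\sharp(j).
 \label{eq:interlace}
\end{equation}
Now $W_0^\sharp=1$. Assume the claim for $k-1$. We have $W_k^\sharp(j)=\rho^k$ for $j<m$. If $m<N$, then~\eqref{eq:interlace} gives $W_k^\sharp(m)\ge(1-\psi_m)\rho^{k-1}\ge\rho^k$. For $m\le j\le N-2$ it gives
\[
 W_k^\sharp(j+1)\ge(1-\psi_{j+1})W_{k-1}^\sharp(j)\ge(1-\psi_j)W_{k-1}^\sharp(j)\ge W_k^\sharp(j).
\]
This completes the induction, and Lemma~\ref{lem:verify} proves optimality.

From $i_0\ge m$, the policy checks until it reaches $m$ or exhausts its budget. Its risk is
\[
 \E[h(I_K);T_m>K]+h(m)\E[\rho^{K-T_m};T_m\le K]
 =\sum_{j\ge m}p_j\Prob(T_j>K)+h(m)\E\rho^{(K-T_m)^+},
\]
which is~\eqref{eq:Tstar}.
\end{proof}

\section{The verification budget at every risk level}
\label{sec:main}
Fix $\eps>0$. From now on $b+\eps\le x_0\le1$, $0<\delta\le1-\eps$, and $N$ is large. The constants $c,C$ and those implied by $O(\cdot)$ depend only on $g$ and $\eps$, unless another parameter is declared fixed. An identity $K=\lceil X+O(\epsilon)\rceil$ means $\lceil X-C\epsilon\rceil\le K\le\lceil X+C\epsilon\rceil$.

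The functions in~\eqref{eq:headline} are parametrized by a wrong fraction $y$. In general $y$ ranges over a small neighborhood of $b$ on which $\psi'<0$. For single-peaked $g$ it ranges down to $x_*$. Set
\begin{equation}
 \nu=\psi(y),\qquad q(x)=\frac{x-\nu}{1-\nu},\qquad \alpha=-\frac{\psi'(y)}{y-\nu},\qquad s^2=\int_y^{x_0}\frac{1-q(x)}{q(x)^2}\,dx,
 \label{eq:param}
\end{equation}
and
\begin{equation}
\begin{gathered}
 t=\int_y^{x_0}\frac{dx}{q(x)}=(1-\nu)\log\frac{x_0-\nu}{y-\nu},\qquad \theta=-\log(1-\nu),\\
 a=\sqrt{\frac{x_0}{\vd(x_0-\nu)}}\;\frac{q(y)}{\sqrt{1+\alpha q(y)^2s^2}}.
\end{gathered}
 \label{eq:ta}
\end{equation}
Differentiation gives
\begin{equation}
 \frac{d\theta}{dy}=-\alpha q(y),\qquad \frac{dt}{dy}=-\frac{1+\alpha q(y)^2s^2}{q(y)}<0.
 \label{eq:deriv}
\end{equation}
We may therefore regard $\theta$ and $a$ as functions of $t$, and $\theta$ is increasing. At $y=b$ we have $t=\tau$, $\alpha=1/\vd$ and $s^2=\vp/b^2$. Hence $\theta(\tau)=0$, $\theta'(\tau)=\sigma^{-2}$ and $a(\tau)=\sigma^{-1}$.

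For single-peaked $g$, let $t_*$ be the value of $t$ at $y=x_*$, and extend the definitions by
\begin{equation}
 \theta(t)=\theta_*,\qquad a(t)=a(t_*)\exp\Big(-\frac{t-t_*}{1-\nu_*}\Big)\qquad(t\ge t_*).
 \label{eq:extend}
\end{equation}
Finally define
\begin{equation}
 S(t)=\int_\tau^t\theta(u)\,du,\qquad \zeta(t)=\operatorname{sgn}(t-\tau)\sqrt{2S(t)},\qquad
 \beta(t)=\frac1{\theta(t)}\log\frac{\zeta(t)\,a(t)}{e^{\theta(t)}-1},
 \label{eq:beta}
\end{equation}
with $\beta(\tau)$ defined by continuity. For $z=\Phi^{-1}(1-\delta)$, let $t_\delta$ solve $\zeta(t_\delta)=z/\sqrt N$.

\begin{theorem}[Sharp budget law]
\label{thm:main}
Under~\eqref{eq:assume}, there is $c_0>0$ such that the following hold uniformly in $x_0$ and $\delta$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For $e^{-c_0N}\le\delta\le1-\eps$,
\begin{equation}
 K_\delta=\big\lceil Nt_\delta+\beta(t_\delta)+O(N^{-1/2})\big\rceil.
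 \label{eq:pulselaw}
\end{equation}
\item If $x_0\le1-\eps$ or $g'(1)<1$, then $K^*_\delta$ also satisfies~\eqref{eq:pulselaw} on this range. In particular, $0\le K_\delta-K^*_\delta\le1$.
\item If $g$ is single-peaked, then for every $0<\delta\le1-\eps$,
\[
 K^*_\delta=\big\lceil Nt_\delta+\beta(t_\delta)+O(N^{-1/2}+z^2N^{-2})\big\rceil.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
By~\eqref{eq:T} and~\eqref{eq:Tstar}, the budgets in (a) and (c) are quantiles of mixtures of geometric sums. Tilting every summand by $\theta(t)$ shows that the point mass at $Nt$ is approximately $a(t)e^{-NS(t)}/\sqrt{2\pi N}$. Near $t=\tau$ the first correction cancels by parity, leaving relative error $O(1/N)$. These point masses match the successive differences of an explicit tail function, which we invert. For (b), we modify $\psi$ away from $b$ so that~\eqref{eq:interlace} applies, and use Lemma~\ref{lem:verify} with exponentially small $\epsilon$. Appendix~\ref{app:proof} gives the full proof.
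\end{proof}

Since $z^2\le2\log(1/\delta)$ for $\delta\le1/2$, the error in (c) vanishes whenever $\log(1/\delta)=o(N^2)$. The formula then identifies the optimal integer budget, except when its value falls within the error term of an integer, where two candidates remain.

\begin{corollary}[Third-order critical window]
\label{cor:three}
Put $\chi=[(1-b)g''(b)+2\lambda(1+\lambda)]/\lambda^2$ and
\[
 \mu=\frac12\Big(\frac1{x_0}+\chi-\frac{\vd}{b^2}-\frac1b\Big),\qquad
 \gamma=\int_b^{x_0}\frac{(1-x)(2-x)}{x^3}\,dx+\frac{\vd}{b^2}\Big(\chi+\frac{\vd}{b^2}+\frac2b-3\Big).
\]
For $e^{-c_0N}\le\delta\le1-\eps$,
\[
 K_\delta=\Big\lceil N\tau+\sigma z\sqrt N+\frac{\gamma}{6\sigma^2}(z^2-1)+\mu-\frac12+O\Big(\frac{1+|z|^3}{\sqrt N}\Big)\Big\rceil.
\]
The same expansion holds for $K^*_\delta$ under the hypothesis of Theorem~\ref{thm:main}(b) or (c).
\end{corollary}

\begin{proof}
Use $\theta$ as the parameter near $y=b$. At $\theta=0$, $d\nu/d\theta=1$ and $dy/d\theta=1/\psi'(b)=-\vd/b$. Also $\chi=-\psi''(b)/\psi'(b)^2$. Hence, at $\theta=0$,
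\begin{gather*}
 \frac{d\log\alpha}{d\theta}=-\chi+\frac{\vd}{b^2}+\frac1b,\qquad
 \frac{d\log q(y)}{d\theta}=1-\frac{\vd}{b^2}-\frac1b,\\
 \frac{d(s^2)}{d\theta}=\int_b^{x_0}\frac{(1-x)(2-x)}{x^3}\,dx+\frac{\vd(1-b)}{b^3}.
\end{gather*}
By~\eqref{eq:deriv}, $dt/d\theta=s^2+1/(\alpha q(y)^2)=\sigma^2+\gamma\theta+O(\theta^2)$. Integration gives $S=\sigma^2\theta^2/2+\gamma\theta^3/3+O(\theta^4)$, and so
\[
 \zeta=\sigma\theta\Big(1+\frac{\gamma\theta}{3\sigma^2}+O(\theta^2)\Big),\qquad
 t=\tau+\sigma\zeta+\frac{\gamma\zeta^2}{6\sigma^2}+O(|\zeta|^3).
\]
Since $a^2=x_0/[\vd(x_0-\nu)\,\alpha\,dt/d\theta]$, we also have $\log(\sigma a)=(\mu-\gamma/(2\sigma^2))\theta+O(\theta^2)$. Substitution in~\eqref{eq:beta} yields $\beta=\mu-\frac12-\gamma/(6\sigma^2)+O(|\zeta|)$. Put $\zeta=z/\sqrt N$ and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{When a single pulse is not enough}
Some lower limit on $\delta$ is necessary in Theorem~\ref{thm:main}(b).

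\begin{corollary}[Linear and quadratic budgets]
\label{cor:gap}
Let $g(x)=3x^2-2x^3$. Fix $r>r_\infty=\frac32\log\frac43$ and let $\delta=e^{-rN}$. With $t_*=\frac89\log\frac{36x_0-4}5$,
\[
 K^*_\delta=N\Big(t_*+\frac{r-S(t_*)}{\log(9/8)}\Big)+O(\log N),\qquad
 K_\delta=(r-r_\infty+o(1))N^2.
\]
\end{corollary}

\begin{proof}
We have $S(t_*)\le\theta_*t_*<0.2<r_\infty$ and $z^2/2=rN+O(\log N)$. The first formula follows from Theorem~\ref{thm:main}(c) and~\eqref{eq:extend}.

For the second, $p_j/p_{j-1}=(N-j)(N+2j)/[j(3N-2j)]\le N$. The largest weight is $p_{\lfloor N/2\rfloor}$ and lies in $[1/N,1]$. A Riemann sum therefore gives
\[
 -\frac1N\log p_0\longrightarrow\int_0^{1/2}\log\frac{(1-x)(1+2x)}{x(3-2x)}\,dx=r_\infty.
\]
Let $u=(1-1/N)^K$. A given wrong slot escapes the pulse with probability $u$, so $R(K)\ge p_0u$. A union bound over sets of $j+1$ slots gives $\Prob(T_j>K)\le(Nu)^{j+1}$. Thus $R(K)\le\sum_jN^jp_0(Nu)^{j+1}\le2Np_0u$ whenever $N^2u\le1/2$. These two bounds give the formula for $K_\delta$.
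\end{proof}

\begin{remark}[The extra hypothesis in (b) cannot be dropped]
\label{rem:flat}
Fix $\delta$, take $x_0=1$, and let $g(x)=x+x(1-x)^3(x-\frac12)$. This response satisfies~\eqref{eq:assume} and has $\psi(x)=O((1-x)^2)$. Put $n=\lfloor N^{3/5}\rfloor$ and $d=\lfloor N^{11/20}\rfloor$. Check until the state is $N-n$, wait until it is $N$ or $N-n-d$, and then spend the remaining checks. By~\eqref{eq:ratio}, the top $2n$ weights $p_j$ agree up to a factor $1+O(n^3/N^2)=1+o(1)$. The wait therefore ends at $N-n-d$ with probability $(1+o(1))n/(n+d)\to1$. This removes $d$ summands, each at least one, from $T_J$. Hence $V(K-d)\le R(K)+o(1)$, and
\[
 K^*_\delta\le K_{\delta/2}-d=N\tau-N^{11/20}+O(\sqrt N).
\]
In this case even the two-term law~\eqref{eq:old} fails for the optimal budget.
\end{remark}

\section{Comparison with exact budgets}
For majority-of-three and $x_0=7/8$, the constants are $\chi=6$, $\mu=11/7$, $\sigma^2\approx2.2975$ and $\gamma\approx18.682$. At $\delta=0.05$, the new term in Corollary~\ref{cor:three} is about $3.383$. Table~\ref{tab:budget} compares the resulting values with the exact pulse budgets reported in~\cite{gupta}. Rounding up gives the exact budget in every row. This is a check on the constants and plays no part in the proofs.

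\begin{table}[h]
\centering\small
\caption{Budgets for 95\% recovery. The two-term and exact columns are quoted from~\cite[Table~1]{gupta}.}
\label{tab:budget}
\begin{tabular}{rrrr}\toprule
$N$ & Two-term law~\eqref{eq:old} & Corollary~\ref{cor:three}, before rounding & Exact $K_{0.05}$\\\midrule
16 & 18.93 & 22.31 & 23\\
64 & 55.76 & 59.14 & 60\\
256 & 183.15 & 186.54 & 187\\
1024 & 652.83 & 656.21 & 657\\
4096 & 2451.75 & 2455.13 & 2456\\\bottomrule
\end{tabular}
\end{table}

\section{Scope and open questions}
The results assume perfect checks, uniformly random targets, and a hard limit on the number of checks. The threshold policy must observe the error count. Our lower bounds apply equally to an operator who cannot observe it, and in the range of Theorem~\ref{thm:main}(b) that information is worth at most one check. We do not determine the best schedule without observations at smaller risks.

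For responses that are not single-peaked, the optimal budget at risks below $e^{-c_0N}$ remains open. The constants in our error terms have not been evaluated, so a guarantee at a specific small $N$ should use the exact formulas~\eqref{eq:T} and~\eqref{eq:Tstar}.

\section{Conclusion}
For single-peaked responses, one threshold rule is optimal at every population size and budget. Its cost is a quantile of an explicit waiting time, which we determine to integer precision from the critical window to superexponentially small risks. In and near the window, a pulse is within one check of optimal. At sufficiently small exponential risks, holding checks in reserve reduces the majority-of-three budget from quadratic to linear in $N$.

\appendix
\section{Proof of the sharp budget law}
\label{app:proof}
Write $\varphi=\Phi'$ and $y_j=(j+\frac12)/N$. Fix $0<\eta_0<\min(b,\eps)/2$ such that $\psi'<0$ on $[b-\eta_0,b+\eta_0]$. We often use the following consequence of the midpoint rule. If $f$ is a polynomial times a Gaussian density, its Riemann sum on any lattice of mesh $N^{-1/2}$ equals $\int f+O(1/N)$. This remains true when the sum is restricted to $[-\log N,\log N]$.

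\subsection{Scale weights and geometric sums}
Let $\ell(x)=\log[x/(x-\psi(x))]$ and $L(x)=\int_b^x\ell$. Then $L$ is $C^4$ on $(0,1)$, has its unique maximum at $b$, and satisfies $L''(b)=-1/\vd$.

\begin{lemma}
\label{lem:weights}
Uniformly for $y_j$ in a fixed compact subset of $(0,1)$,
\[
 p_j=(2\pi N\vd)^{-1/2}e^{NL(y_j)}\big(1+O(1/N)\big).
\]
The total weight outside any fixed neighborhood of $b$ is exponentially small. If $g$ is single-peaked, then
\begin{equation}
 \nu_N=\nu_*+1/N+O(N^{-2}),\qquad m=Nx_*+O(1).
 \label{eq:m}
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:ratio} and the midpoint rule, $\log(p_j/p_{j-1})=\ell(j/N)=N[L(y_j)-L(y_{j-1})]+O(N^{-2})$. So $p_j=C_Ne^{NL(y_j)}(1+O(1/N))$ on compact intervals containing $b$, and on these $L(x)\le-c(x-b)^2$. The weights increase up to $Nb$ and decrease afterwards, which proves the claim on the outer weight. For $\xi=\sqrt N(y_j-b)$ with $|\xi|\le\log N$,
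\[
 e^{NL(y_j)}=e^{-\xi^2/(2\vd)}\Big(1+\frac{L'''(b)\xi^3}{6\sqrt N}+O\Big(\frac{1+\xi^6}N\Big)\Big).
\]
The cubic term integrates to zero, and the other indices are negligible. Thus $\sum p_j=1$ gives $C_N=(2\pi N\vd)^{-1/2}(1+O(1/N))$.

Now assume~\eqref{eq:peak}. Equation~\eqref{eq:average} gives $\nu_N\le\nu_*+1/N$. Let $i=\lfloor Nx_*\rfloor$. The ratio $p_{j-1}/p_j$ is at most $1-c$ for $i/2\le j\le i$, and at most one for smaller $j$. Hence $\E[(i-J)^2\mid J<i]=O(1)$. Since $\psi(x)\ge\nu_*-C(x-x_*)^2$ on $[0,x_*]$, we get $M_i\ge\nu_*+1/N-O(N^{-2})$. Finally, $\psi_{m-1}\ge\nu_N$ gives $\psi((m-1)/N)\ge\nu_*-O(N^{-2})$, and~\eqref{eq:peak} then locates $m$.
\end{proof}

\begin{lemma}
\label{lem:geo}
Let $X$ be a sum of $O(N)$ independent geometric variables with success probabilities bounded away from zero. Let its first three cumulants be $\kappa_1,\kappa_2,\kappa_3$, and suppose $\kappa_2\ge cN$. Uniformly over integers $k$, with $w=(k-\kappa_1)/\sqrt{\kappa_2}$,
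\[
 \Prob(X=k)=\frac{\varphi(w)}{\sqrt{\kappa_2}}\Big(1+\frac{\kappa_3(w^3-3w)}{6\kappa_2^{3/2}}\Big)+O(N^{-3/2}).
\]
Moreover, $\Prob(|X-\kappa_1|\ge d)\le2e^{-cd^2/N}$ for $0\le d\le N$.
\end{lemma}

\begin{proof}
The cumulant generating functions of the summands are analytic and uniformly bounded on a fixed disc about zero. Chernoff's inequality gives the second claim. For $|u|\le N^{-1/3}$, Taylor expansion gives
\[
 \E e^{\mathrm iu(X-\kappa_1)}=e^{-\kappa_2u^2/2}\big(1+\kappa_3(\mathrm iu)^3/6+O(Nu^4+N^2u^6)\big).
\]
A geometric variable $G$ with success probability $q$ has $|\E e^{\mathrm iuG}|^{-2}=1+2(1-\cos u)(1-q)/q^2$. Hence $|\E e^{\mathrm iuX}|\le e^{-c\kappa_2u^2}$ on $[-\pi,\pi]$. Fourier inversion gives the first claim.
\end{proof}

\subsection{Point masses near the critical budget}
We show that, for some fixed $\eta>0$ and all integers $k=Nt$ with $|t-\tau|\le\eta$,
\begin{equation}
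 \Prob(T=k)=\frac{a(t)}{\sqrt{2\pi N}}e^{-NS(t)}\big(1+O(1/N)\big).
 \label{eq:local}
\end{equation}
Let $\mathcal W=\{j:|y_j-b|\le\eta_0\}$. Lemma~\ref{lem:weights} gives $\Prob(J\notin\mathcal W)\le e^{-c_1N}$. Let $y,\nu,\theta,q,\alpha,s$ correspond to $t$ through~\eqref{eq:param}--\eqref{eq:ta}. Choose $\eta$ so small that $|y-b|\le\eta_0/2$, $|\nu|\le b/4$ and $S(t)\le c_1/2$. Indices outside $\mathcal W$ are then negligible in~\eqref{eq:local}.

\paragraph{Tilting.}
We have $\E e^{\theta G_i}=(i/N)/(i/N-\nu)$. Let $\tP$ be the law under which the $G_i$ are independent and geometric with success probabilities $q(i/N)$. Then
\begin{equation}
 p_j\Prob(T_j=k)=e^{-\theta k}\,\omega_j\,\tP(T_j=k),\qquad \omega_j=p_j\E e^{\theta T_j}.
 \label{eq:tilt}
\end{equation}
Apply Lemma~\ref{lem:weights} and the midpoint rule on $[y_j,x_0+1/(2N)]$ to obtain
\begin{equation}
 \omega_j=\sqrt{\frac{x_0}{2\pi N\vd(x_0-\nu)}}\;e^{NF(y_j)}\big(1+O(1/N)\big),\qquad
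 F(x)=L(x)+\int_x^{x_0}\log\frac u{u-\nu}\,du.
 \label{eq:omega}
\end{equation}
Here $F'(x)=\log[(x-\nu)/(x-\psi(x))]$. So $F$ is maximal on the window at $y$, and $F''(y)=-\alpha$. As $y$ and $\nu=\psi(y)$ vary together, the differential of $F(y)$ is $t\,d\theta$. Since $F(y)=0$ at $y=b$, it follows that $F(y)=\theta t-S(t)$. Put
\begin{equation}
 \Omega=\sqrt{\frac{x_0}{2\pi N\vd(x_0-\nu)}}\;e^{N[\theta t-S(t)]},\qquad \xi=\xi_j=\sqrt N(y_j-y).
 \label{eq:Omega}
\end{equation}
Thus $\omega_j\le C\Omega$ on $\mathcal W$.

\paragraph{Localization.}
For $|\xi|\le2\log N$, the cumulants of $T_j$ under $\tP$ satisfy
\begin{align*}
 k-\kappa_1&=N\int_y^{y_j}\frac{dx}{q(x)}-\frac1{2q(x_0)}+O(1/N)
 =\frac{\sqrt N\xi}{q(y)}+d_0+d_1\xi^2+O\Big(\frac{1+|\xi|^3}{\sqrt N}\Big),\\
 \kappa_2&=Ns^2+d_2\sqrt N\xi+O(1+\xi^2),\qquad
 \kappa_3=d_3N+O\big((1+|\xi|)\sqrt N\big),
\end{align*}
where $d_0,\dots,d_3$ are bounded and do not depend on $j$. The $T_j$ strictly decrease in $j$ for $j\le i_0$, so the events $\{T_j=k\}$ are disjoint. Let $j_-$ and $j_+$ be the smallest and largest indices with $|\xi|\le\log N$. By Lemma~\ref{lem:geo},
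\begin{equation}
 \sum_{j:\,|\xi_j|>\log N}\tP(T_j=k)\le\tP(T_{j_-}<k)+\tP(T_{j_+}>k)\le4e^{-c\log^2N}.
 \label{eq:outside}
\end{equation}

\paragraph{Summation.}
For $|\xi|\le\log N$, the standardized value $w$ in Lemma~\ref{lem:geo} equals $\xi/(q(y)s)$, plus $N^{-1/2}$ times an even quadratic in $\xi$, plus $O((1+|\xi|^3)/N)$. Insert this in Lemma~\ref{lem:geo} and expand~\eqref{eq:omega} to third order. The result is
\[
 \frac{\omega_j}\Omega\tP(T_j=k)=e^{-\alpha\xi^2/2}\bigg[\frac1{s\sqrt N}\varphi\Big(\frac\xi{q(y)s}\Big)\Big(1+\frac{\Pi(\xi)}{\sqrt N}+O\Big(\frac{1+\xi^6}N\Big)\Big)+O(N^{-3/2})\bigg],
\]
where $\Pi$ is an odd cubic with bounded coefficients. The $\Pi$ term integrates to zero. Because $\alpha\ge c$ here, the last error sums to $O(1/N)$. Therefore
\begin{equation}
 \sum_{j\in\mathcal W}\omega_j\tP(T_j=k)=\Omega\,\frac{q(y)}{\sqrt{1+\alpha q(y)^2s^2}}\big(1+O(1/N)\big),
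 \label{eq:sum}
\end{equation}
which proves~\eqref{eq:local}. For $\tau\le t\le\tau+\eta$, Markov's inequality also gives
\begin{equation}
 \Prob(T>k)\le e^{-c_1N}+e^{-\theta k}\sum_{j\in\mathcal W}\omega_j\le CNe^{-NS(t)}.
 \label{eq:chernoff}
\end{equation}
If $g$ is single-peaked, then $x_*<b-\eta_0$, so $T^*=T$ on $\{J\in\mathcal W\}$ by~\eqref{eq:m}. Hence~\eqref{eq:local} holds for $T^*$ too.

\subsection{Point masses for larger budgets}
In this subsection $g$ is single-peaked. We first prove
\begin{equation}
 \Prob(T^*=k)=\frac{a(t)}{\sqrt{2\pi N}}e^{-NS(t)}\big(1+O(N^{-1/2})\big),\qquad \tau+\eta\le t=k/N\le t_*+1.
 \label{eq:local2}
\end{equation}

\paragraph{Replacing the reserve by extra states.}
For this subsection only, redefine $G_i$ and $p_j$ for all integers $i,j<m$, including negative ones. Give $G_i$ success probability $m/N$, and set $p_j=p_{m-1}(1-N\nu_N/m)^{m-1-j}$. By the definition of $\nu_N$, these new weights sum to $h(m)$. Given $J<m$, the variable $m-J$ is geometric with success probability $N\nu_N/m$. A sum of that many independent geometric variables with success probability $m/N$ is geometric with success probability $\nu_N$. So the new $T_J$ has the law of $T^*$.

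For any $0\le\nu<m/N$ and $\theta=-\log(1-\nu)$, identity~\eqref{eq:tilt} holds with tilted success probabilities $q(\max(i,m)/N)$. By~\eqref{eq:ratio},
\begin{equation}
 \frac{\omega_{j-1}}{\omega_j}=
 \begin{cases}
 \dfrac{j/N-\psi(j/N)}{j/N-\nu},&m\le j<i_0,\\[3mm]
 \dfrac{m/N-\nu_N}{m/N-\nu},&j<m.
 \end{cases}
 \label{eq:omegaratio}
\end{equation}
For $t\le t_*$, use the parameters in~\eqref{eq:param}. For $t>t_*$, use $\nu=\nu_*$, $\alpha=0$ and $y=x_*-q(x_*)(t-t_*)$. Put $\bar q(x)=q(\max(x,x_*))$ and $\bar\psi(x)=\psi(\max(x,x_*))$. In both cases $t=\int_y^{x_0}dx/\bar q$ and $\nu=\bar\psi(y)$. Define $s^2$ with $\bar q$ in place of $q$. Keep $\xi$ and $\Omega$ as in~\eqref{eq:Omega}, and set
\[
 \bar\Omega=\Omega\exp\Big(-\frac{(t-t_*)^+}{1-\nu_*}\Big).
\]

\paragraph{The tilted weights.}
By~\eqref{eq:m}, $\nu\le\nu_*<\nu_N$. So~\eqref{eq:omegaratio} shows that $\omega_j$ increases up to an index $N\max(y,x_*)+O(1)$ and then decreases. That index is at least $m-1$, so~\eqref{eq:omega} applies to it. It follows that $\max_{j<i_0}\omega_j=\Omega(1+O(1/N))\le C\bar\Omega$.

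If $t>t_*$, each ratio in~\eqref{eq:omegaratio} with $j<m$ equals $1-1/[N(x_*-\nu_*)]+O(N^{-2})$. There are $N(x_*-y)+O(1)$ such steps between the maximizing index and $\lfloor Ny\rfloor$, and $(x_*-y)/(x_*-\nu_*)=(t-t_*)/(1-\nu_*)$. If $t\le t_*$, there are $O(1)$ steps, each with ratio $1+O(1/N)$. In both cases
\[
 \omega_{\lfloor Ny\rfloor}=\bar\Omega\big(1+O(1/N)\big).
\]
Since $\psi'(x_*)=0$, the function $\bar\psi$ has a Lipschitz derivative on $(-\infty,b]$. For $j/N$ near $y$, equations~\eqref{eq:omegaratio} and~\eqref{eq:m} therefore give
\[
 \log(\omega_j/\omega_{j-1})=-\alpha(j/N-y)+O\big((j/N-y)^2+1/N\big).
\]
Summing from $\lfloor Ny\rfloor$, we find
\[
 \omega_j=\bar\Omega\,e^{-\alpha\xi^2/2}\Big(1+O\Big(\frac{1+|\xi|^3}{\sqrt N}\Big)\Big),\qquad|\xi|\le\log N.
\]

\paragraph{Summation.}
The function $\bar q$ is Lipschitz and bounded away from zero. Hence the tilted cumulants of $T_j$ satisfy
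\[
 k-\kappa_1=\frac{\sqrt N\xi}{\bar q(y)}+O(1+\xi^2),\qquad \kappa_2=Ns^2+O\big((1+|\xi|)\sqrt N\big),\qquad \kappa_3=O(N).
\]
So~\eqref{eq:outside} holds again. For $|\xi|\le\log N$, Lemma~\ref{lem:geo} gives
\[
 \tP(T_j=k)=\frac1{s\sqrt N}\varphi\Big(\frac\xi{\bar q(y)s}\Big)\Big(1+O\Big(\frac{1+|\xi|^3}{\sqrt N}\Big)\Big)+O(N^{-3/2}).
\]
The last error sums to $O(N^{-1}\log N)$. Summing over all $j<i_0$, we obtain~\eqref{eq:sum} with $\bar\Omega$, $\bar q$ and relative error $O(N^{-1/2})$. In view of~\eqref{eq:extend}, this is~\eqref{eq:local2}.

\paragraph{Unbounded budgets.}
Let $k\ge N(t_*+1/4)$, and now tilt with $\nu=\nu_N$. By~\eqref{eq:omegaratio}, $\omega_j=\omega_{m-1}$ for $j<m$, and $\omega_j\le\omega_{m-1}$ for $m\le j<i_0$. The tilted mean of $T_m$ is $Nt_*+O(1)$, so
\[
 \sum_{j\ge m}\tP(T_j=k)\le\tP(T_m\ge k)\le e^{-cN}.
\]
After time $T_m$, the remaining $T_j$ are the success times of independent trials with success probability $q(m/N)$. Thus $\sum_{j<m}\tP(T_j=k)=q(m/N)\,\tP(T_m<k)$. Consequently,
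\[
 \Prob(T^*=k)=\omega_{m-1}\,q(m/N)\,\rho^k\big(1+O(e^{-cN})\big)
\]
uniformly in these $k$. Evaluate the constant factor by applying~\eqref{eq:local2} at $k=\lceil N(t_*+1/4)\rceil$. By~\eqref{eq:m}, $-\log\rho=\theta_*+1/[N(1-\nu_*)]+O(N^{-2})$. Summing the geometric series and using~\eqref{eq:extend} gives
\begin{equation}
 V(K)=\frac{a(t)\,e^{-NS(t)}}{\sqrt{2\pi N}\,(e^{\theta_*}-1)}\exp\big(O(N^{-1/2}+t/N)\big),\qquad t=K/N\ge t_*+\tfrac14.
 \label{eq:far}
\end{equation}

\subsection{Tail summation and quantile inversion}
Define
\[
 B(t)=\frac{a(t)}{e^{\theta(t)}-1}-\frac1{\zeta(t)},\qquad
 H(t)=\Phi\big(-\sqrt N\zeta(t)\big)+\frac{\varphi(\sqrt N\zeta(t))}{\sqrt N}B(t).
\]
We first check regularity at $t=\tau$. Near that point $\theta$ is $C^3$ and $a$ is $C^2$. Taylor's formula with integral remainder shows that $(e^\theta-1)/(t-\tau)$ and $2S/(t-\tau)^2$ are positive $C^2$ functions. Hence
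\[
 f_1=\frac{(t-\tau)a}{e^\theta-1},\qquad f_2=\frac{t-\tau}\zeta
\]
are $C^2$, and both equal $\sigma$ at $\tau$. It follows that $B=(f_1-f_2)/(t-\tau)$, $\beta=\theta^{-1}\log(f_1/f_2)$ and $\zeta'=\theta/\zeta$ are $C^1$ near $\tau$. These three functions and $\theta$ are therefore Lipschitz on $[\tau-\eta,\tau+\eta]$, and on $[\tau-\eta,t_*+1]$ in the single-peaked case. On the same intervals $\zeta'\ge c$. Formulas at $t=\tau$ are read by continuity.

For bounded $u$, $\varphi(\sqrt N\zeta(t+u/N))=\varphi(\sqrt N\zeta(t))\,e^{-\theta(t)u}(1+O(1/N))$. Integrate this against $\zeta'$ and use $1+\zeta B=e^{\theta\beta}$. For bounded $d$ we obtain
\begin{equation}
 H(t+d/N)=\Phi(-\sqrt N\zeta)+\frac{\varphi(\sqrt N\zeta)}{\sqrt N}\bigg[\frac{e^{\theta(\beta-d)}-1}{\zeta}+O(1/N)\bigg],
 \label{eq:shift}
\end{equation}
where $\zeta,\theta,\beta$ are evaluated at $t$. Taking $d=-1$ and $d=0$ gives
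\begin{equation}
 H(t-1/N)-H(t)=\frac{a(t)}{\sqrt{2\pi N}}e^{-NS(t)}\big(1+O(1/N)\big).
 \label{eq:diff}
\end{equation}

Suppose $K\ge N\tau-C\sqrt N$. The function $S$ is convex. Its slope is at least $cN^{-1/2}$ beyond $\tau+N^{-1/2}$, and at least $c$ beyond $\tau+\eta/2$. Also $NS(t)=O(1)$ when $t-\tau=O(N^{-1/2})$. Within the domain of $S$, these facts give
\[
 \sum_{k>K}e^{-NS(k/N)}\le C\sqrt N\,e^{-NS(K/N)},\qquad
 \sum_{k>\max(K,\,N(\tau+\eta))}e^{-NS(k/N)}\le Ce^{-NS(K/N)}.
\]
Compare~\eqref{eq:diff} with~\eqref{eq:local} and~\eqref{eq:local2}, and sum over $K<k\le K_1$. The two bounds show that the accumulated error is $O(N^{-1}e^{-NS(K/N)})$.

For the pulse, take $K\le N(\tau+\eta/2)$ and $K_1=\lfloor N(\tau+\eta)\rfloor$. For the single-peaked optimum, take $K\le N(t_*+3/4)$ and $K_1=\lfloor N(t_*+1)\rfloor$. By~\eqref{eq:chernoff} and~\eqref{eq:far} respectively, the tail beyond $K_1$ is exponentially smaller than $e^{-NS(K/N)}$. So is $H(K_1/N)$. On these respective ranges we conclude that
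\begin{equation}
 R(K)=H(K/N)+O\big(N^{-1}e^{-NS(K/N)}\big),\qquad
 V(K)=H(K/N)+O\big(N^{-1}e^{-NS(K/N)}\big).
 \label{eq:tail}
\end{equation}

\paragraph{Proof of (a).}
Choose $c_0$ so that $\delta\ge e^{-c_0N}$ forces $t_\delta\le\tau+\eta/4$. The condition $\delta\le1-\eps$ gives $t_\delta\ge\tau-O(N^{-1/2})$. For an integer $K=Nt_\delta+d$ with $d$ bounded, equations~\eqref{eq:shift} and~\eqref{eq:tail} give
\begin{equation}
 R(K)-\delta=\frac{\varphi(z)}{\sqrt N}\bigg[\frac{e^{\theta(\beta-d)}-1}\zeta+O(N^{-1/2})\bigg],
 \label{eq:invert}
\end{equation}
with the functions evaluated at $t_\delta$. The fraction vanishes at $d=\beta$. Its derivative in $d$ is $-\zeta'e^{\theta(\beta-d)}\le-c$. Put $X=Nt_\delta+\beta(t_\delta)$. For a sufficiently large $C$, the risk is therefore below $\delta$ at $K=\lceil X+CN^{-1/2}\rceil$ and above $\delta$ at $K=\lceil X-CN^{-1/2}\rceil-1$. Monotonicity in $K$ proves (a).

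\paragraph{Proof of (c).}
If $t_\delta\le t_*+1/2$, the same argument applies to $V$. Otherwise $t_\delta\asymp z^2/N$ and $\beta(t_\delta)=O(t_\delta)$, and Mills' ratio gives
\[
 \delta=\frac{e^{-NS(t_\delta)}}{\sqrt{2\pi N}\,\zeta(t_\delta)}\big(1+O(1/N)\big).
\]
Let $K=Nt_\delta+d$ with $d=O(t_\delta)$. Then $K/N\ge t_*+1/4$ for large $N$, and $a(K/N)=a(t_\delta)e^{O(t_\delta/N)}$. Equation~\eqref{eq:far} yields
\[
 \log\frac{V(K)}\delta=\theta_*\big(\beta(t_\delta)-d\big)+O(N^{-1/2}+z^2N^{-2}).
\]
Bracketing as before proves (c).

\subsection{Adaptive policies for a general response}
Part (b) follows from the next bound, which does not assume~\eqref{eq:peak}.

\begin{proposition}
\label{prop:general}
Suppose $x_0\le1-\eps$ or $g'(1)<1$. There are $\eta',c>0$ such that $0\le R(K)-V(K)\le e^{-cN}$ for all $K\le N(\tau+\eta')$.
\end{proposition}

\begin{proof}
If $g'(1)<1$, set $n=N$; in this case $\limsup_{x\uparrow1}\psi(x)<0$. Otherwise set $n=\lfloor N(1-\eps/2)\rfloor$. In either case there is $c_2>0$ with $\psi\le-c_2$ on $[b+\eta_0,n/N)$. The function $\hat\psi=\max(\psi,-c_2)$ is nonincreasing on $[b-\eta_0,n/N)$ and equals $\psi$ near $b$.

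Let $j_0=\lceil N(b-\eta_0)\rceil$. Set $\hat p_j=0$ for $j<j_0$ and $\hat p_{j_0}=p_{j_0}$. For $j_0<j<n$, define $\hat p_j$ by~\eqref{eq:ratio} with $\hat\psi$ in place of $\psi$. Then $\hat p_j=p_j$ from $j_0$ up to $N(b+c)$, and $\hat p_j$ decreases afterwards. By Lemma~\ref{lem:weights}, $\hat h(i)=\sum_{j<i}\hat p_j$ is within $e^{-cN}$ of $h(i)$ for $0\le i\le n$.

Define $U_k=P^k\hat h$ on $\{0,\dots,n\}$, which is possible because $P$ never raises the state. Then $|U_k-P^kh|\le e^{-cN}$ there, and $U_k=0$ on $\{0,\dots,j_0\}$. Consider the slopes $\Delta U_k(j)/\hat p_j$ for $j_0\le j<n$, and assign slope zero at $j_0-1$. They obey~\eqref{eq:slope} with $\hat\psi$ in place of $\psi$. Since $\hat\psi$ is nonincreasing, induction with~\eqref{eq:interlace} shows that they are nonnegative and nondecreasing in $j$. For $j_0<j<n$ and $x=j/N$, it follows that
\[
 \Delta U_k(j-1)\le\Big(1-\frac{\hat\psi(x)}x\Big)\Delta U_k(j)\le\Big(1-\frac{\psi(x)}x\Big)\Delta U_k(j)=\frac{A_j}{D_j}\Delta U_k(j).
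\]
For $1\le j\le j_0$ the left side is zero and the right side is nonnegative. Hence $U_k\le QU_k$ at all states below $n$. If $n=N$, Lemma~\ref{lem:verify} with $\epsilon=e^{-cN}$ completes the proof.

Suppose $n<N$, so that $x_0\le1-\eps$. Let $\epsilon_1=\max_{k\le K}\Delta U_k(n-1)$. From state $n-1$, the mean number of checks needed to reach $\lceil N(b+\eta')\rceil$ is
\[
 N\log\frac{1-\eps/2}{b+\eta'}+O(1),
\]
which exceeds $N(\tau+2\eta')$ if $\eta'$ is small. Lemmas~\ref{lem:weights} and~\ref{lem:geo} give $P^kh(n-1)\ge1-e^{-cN}$ for all $k\le K$. Since $U_k(n)\le1+e^{-cN}$, the number $\epsilon_1$ is exponentially small.

Extend each $U_k$ by $U_k(i)=U_k(n)+(i-n)\epsilon_1$ for $i>n$. We have $A_i\ge D_i$ for $i\ge n$, and $\Delta U_k(n-1)\le\epsilon_1$, so $U_k\le QU_k$ everywhere. For $i>n$,
\[
 PU_{k-1}(i)\ge U_{k-1}(i)-\epsilon_1\ge U_k(i)-\epsilon_1,
\]
because $U_k(n)\le U_{k-1}(n)$. Finally, $U_0\le h+e^{-cN}+N\epsilon_1$. Lemma~\ref{lem:verify} applies with an exponentially small $\epsilon$ and $K=O(N)$, which proves the proposition.
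\end{proof}

Decrease $c_0$ so that $\delta\ge e^{-c_0N}$ implies both $t_\delta\le\tau+\eta'/2$ and $e^{-cN}\le\varphi(z)/N$ for large $N$. Then~\eqref{eq:invert} holds with $V$ in place of $R$, and the bracketing argument proves (b). This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
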